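# A Sharp Trade-Off Between Heavy-Traffic Regret and Backlog for Non-Idling Scheduling Fields with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduling field maps the backlog of a queueing network to the weights of a MaxWeight rule. We determine how well one non-idling field, fixed without knowledge of the arrival law, can control the long-run average of a linear holding cost. In an explicit two-queue network, every such field with regret $O(g(1/\delta))$ at distance $\delta$ from a pooled boundary point has cost at least $\kappa g^{-1}(\kappa/\varepsilon)$ at distance $\varepsilon$ from a corner, where the optimum is of order $1/\varepsilon$. No regularity of the field is assumed. Thus asymptotic optimality under pooling excludes order optimality at the corner, and logarithmic regret forces exponentially large backlog.

Conversely, for every concave $g$ that grows faster than the logarithm and satisfies a mild smoothness condition, an explicit field meets both bounds up to constants. Its cost bound holds in every controlled random walk with bounded i.i.d. increments and slack $\varepsilon$. Its regret bound holds at pooled points where the workload variance is positive and does not depend on how the load is served. In the two-queue network, one bit of memory removes the trade-off.

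**1. Introduction.** Schedulers for communication and manufacturing networks are judged by their stability region and by the cost of the backlog they maintain. The MaxWeight policy [2] achieves the largest stability region without knowing the arrival rates. It is natural to want the same independence for cost optimality.

Meyn's $h$-MaxWeight framework [3] brings the cost into the weights through the gradient of a surrogate value function. Wunder, Zhou and Kasparick [1] let the weights be a general vector field, called a *scheduling field*. Their aim is a policy that is universally stable and asymptotically cost optimal, with no parameter to tune. Their theorems concern stability, and they examine cost by simulation. This leaves open what cost a single field can actually achieve.

We answer this question for linear costs, in the worst case over networks. Two quantities compete. One is the *regret*, or excess cost, near a point of the capacity boundary with a single pooled bottleneck. The other is the cost near a corner of the boundary. Their best possible growth rates are inverse functions of each other:

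| Regret at distance $\delta$ from a pooled point | Best cost guarantee at slack $\varepsilon$ |
|---|---|
| $O(1/\delta)$ | order $1/\varepsilon$ |
| $O(\delta^{-a})$, $0<a<1$ | order $\varepsilon^{-1/a}$ |
| $O(\log^k(1/\delta))$, $k>1$ | $\exp(\Theta(\varepsilon^{-1/k}))$ |

The lower bound (Theorem 4.1) holds for every non-idling field that does not depend on the arrival law. The field need not be continuous, monotone or a gradient, and it may be designed with full knowledge of the service structure. The upper bound (Theorem 4.2) is attained by a field that uses only the costs and the chosen growth rate. It assumes bounded i.i.d. increments and, for the regret, the variance condition of Definition 3.1. Earlier work is discussed in Section 3.2.

*Notation.* Vector inequalities and $[\cdot]^+$ act componentwise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. The indicator of an event is $\mathbb I\{\cdot\}$. The letter $C$ denotes finite constants that may change from line to line and never depend on $\varepsilon$ or $\delta$.

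**2. System Model.** We use the controlled random walk of [1],

$$Q(t+1)=[Q(t)+B(t+1)U(t)]^+ +A(t+1),\qquad Q(0)=0, \tag{2.1}$$

with $m\ge2$ queues. The pairs $(A(t),B(t))\in\mathbb N_0^m\times\mathbb Z^{m\times l}$ are i.i.d. and bounded, with mean $(\alpha,B)$. The control lies in $\mathcal U=\{u\in\{0,1\}^l:\mathbf Cu\le\mathbf 1\}$, where $\mathbf C$ is the constituency matrix.

A policy is *stationary* if $U(t)$ is drawn from a distribution that depends only on $Q(t)$. For a fixed vector $c$ with positive entries, its cost is

$$\eta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\langle c,Q(t)\rangle .$$

A *scheduling field* is any map $\mu:\mathbb N_0^m\to\mathbb R_+^m$. It selects

$$U(t)\in\arg\min_{u\in\mathcal U}\langle\mu(Q(t)),Bu\rangle,$$

with ties broken by any stationary rule. As in [1], the field is *non-idling* if $\mu(x)\ne0$ for all $x\ne0$.

**2.1. Example.** Let $m=2$ and $c=(1,2)$. In each slot at most one of four events occurs:

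- an arrival to queue 1, with probability $\lambda_1/4$;
- an arrival to queue 2, with probability $\lambda_2/4$;
- a *dedicated* service, with probability $1/4$;
- a *flexible* service, with probability $1/4$.

Let $I_D$ and $I_F$ indicate the last two events, and set

$$B(t)=-\begin{bmatrix}I_F&0\\ I_D&I_D+I_F\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}1&1\end{bmatrix}.$$

In mode $i\in\{1,2\}$, dedicated services go to queue 2 and flexible services go to queue $i$. This is a version of the classical N-system [7, 8]. The interior of its stability region is given by $\lambda_1<1$ and $\lambda_1+\lambda_2<2$. We consider two loads:

$$\text{pooled: }\lambda=(1-\delta)\left(\tfrac12,\tfrac32\right),\qquad \text{corner: }\lambda=(1-\varepsilon)(1,1).$$

At the corner, always using mode 1 gives cost of order $1/\varepsilon$, which is the optimal order.

For general $m$ and $c$, choose an integer $k$ with $kc_2\ge2c_1$, and let the packets of queue 2 arrive and leave in batches of $k$. Queues $3,\dots,m$ receive no arrivals and are offered unit service in both modes. We call this network *the example* as well.

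**3. Preliminaries.**

**3.1. Slack, Pooling and Regret.** Let

$$\Lambda=\{a\in\mathbb R^m:\ a+Bu\le0\text{ for some }u\in\operatorname{conv}\mathcal U\}.$$

A network has *slack* $\varepsilon\in(0,1]$ if $\alpha+\varepsilon\mathbf 1\in\Lambda$. The corner load of the example has slack $\varepsilon/4$.

DEFINITION 3.1. *A* pooled family *consists of laws $P_\delta$ of $(A(t),B(t))$, for small $\delta\ge0$. They have a common bounded support, a common action set, a common mean $B$, and arrival means $\alpha_\delta$. They satisfy the following conditions.*

1. *The total variation distance between $P_\delta$ and $P_0$ is $O(\delta)$.*
2. *The point $\alpha_0$ lies in the relative interior of a facet of $\Lambda$ with outer normal $\xi$, and $\langle\xi,\alpha_0-\alpha_\delta\rangle=\delta$.*
3. *The numbers $v(u)=\mathbb E_0\langle\xi,A(t)+B(t)u\rangle^2$ are positive. The average $\sum_u\phi_uv(u)$ has the same value $\bar v$ for all probability vectors $\phi$ on $\mathcal U$ with $\alpha_0+\sum_u\phi_uBu\le0$.*

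Condition 2 is complete resource pooling, and necessarily $\xi\ge0$. Condition 3 holds, for instance, if $B(t)$ is deterministic and $\langle\xi,A(t)\rangle$ is not constant under $P_0$. Put

$$\gamma=\min_{i:\,\xi_i>0}\frac{c_i}{\xi_i},\qquad \hat\eta(\delta)=\frac{\gamma\bar v}{2\delta}.$$

LEMMA 3.2. *In a pooled family, every stationary policy, even one chosen with knowledge of $P_\delta$, has $\eta\ge\hat\eta(\delta)-C$.*

This is the usual workload bound, and Appendix B includes a proof. The *regret* of a policy is $R(\delta)=\eta-\hat\eta(\delta)$. By Theorem 4.2, the best stationary cost is at most $\hat\eta(\delta)+O(\log(1/\delta))$. Regret bounds of logarithmic or larger order therefore mean the same thing when measured against that optimum.

The pooled loads of the example form a pooled family with $\xi=2(1,1/k,0,\dots,0)$, $\bar v=4$ and $\hat\eta(\delta)=c_1/\delta$.

**3.2. Known Policies.** Under pooling, generalized MaxWeight and $c\mu$ rules are asymptotically optimal for strictly convex costs and need no arrival rates [4, 5]. For linear costs, tuned maximum pressure policies come within any fixed relative error [6].

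Exact asymptotic optimality for linear costs has been obtained with safety stocks [7, 8, 9]. Meyn [10, 3] lets these depend on the backlog and obtains logarithmic regret in pooled models. MaxWeight itself has logarithmic regret when the cost is the workload [11]. The recent optimality theorem for known job durations [12] also assumes pooling. Without pooling, the policy of [13] is within a factor of two of optimal for input-queued switches in heavy traffic.

The pooled results do not say what the same policy does at other loads. A tension between performance and robustness to the load was studied numerically for threshold policies in [14]. Theorem 4.1 shows that no non-idling field avoids it.

Our lower bound uses the idea behind Siegmund duality [15], namely that tail distributions of a monotone chain solve a dual equation. Our upper bound combines Meyn's state-dependent safety stocks, the weight perturbation of [1], and the drift method of [16].

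**4. The Trade-Off for $\mu$-MaxWeight.**

**4.1. A Bound for All Non-Idling Fields.** Given a field, write $R(\delta)$ for its regret at the pooled load of the example and $\eta^{\rm c}(\varepsilon)$ for its cost at the corner load.

THEOREM 4.1. *There is a constant $\kappa>0$, depending only on $c$, such that every non-idling scheduling field satisfies*

$$R(\delta)\ge\frac{\kappa}{\varepsilon}\qquad\text{whenever}\quad 0<\varepsilon\le\kappa\quad\text{and}\quad 0<\delta\le\frac{\kappa}{\eta^{\rm c}(\varepsilon)}. \tag{4.1}$$

*The same holds for every stationary policy that uses one of the two modes whenever $Q(t)\ne0$.*

*Proof.* See Appendix A. □

For a threshold policy the mechanism is simple. Small regret requires keeping the expensive queue below a low threshold $h$. At the corner this queue has almost no drift below the threshold, so it is empty for a fraction of about $1/h$ of the time. The lost service exceeds the slack until $h$ is of order $1/\varepsilon$.

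A general field may use irregular switching regions to respond differently to the two loads. The main step of the proof is a maximum principle which shows that this does not help.

**4.2. A Matching Field.** A *cap function* is an increasing, concave, unbounded $C^2$ function $g:[0,\infty)\to[1,\infty)$ for which $gg''$ is bounded. Let

$$f(x,\theta)=\sum_{i=1}^m\int_0^{x_i}\min\{s/\theta,\,c_i\}\,ds .$$

Since $f$ is nonincreasing in $\theta$, the equation $\Phi=f(x,g(\Phi))$ has a unique root $\Phi(x)\ge0$. Define

$$\theta(x)=g(\Phi(x)),\qquad \mu_i(x)=\min\{x_i/\theta(x),\,c_i\}. \tag{4.2}$$

This field is non-idling and depends only on $c$ and $g$.

THEOREM 4.2. *Let $g$ be a cap function and use the field (4.2).*

1. *Every network (2.1) with slack $\varepsilon$ satisfies Foster's drift criterion, and*
$$\eta\le C\,g^{-1}(C/\varepsilon).$$
*The constant depends only on $m$, $c$, $g$ and a bound on $|A(t)|$ and $|B(t)u|$.*

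2. *If $g(r)/\log r\to\infty$, then $R(\delta)=O(g(1/\delta))$ in every pooled family. In a given pooled family this also holds for $g(r)=\theta_0\log(e+r)$ with $\theta_0$ sufficiently large.*

*Proof.* See Appendix B. □

COROLLARY 4.3. *The following statements hold for non-idling fields that do not depend on the arrival law.*

1. *Suppose $R(\delta)=O(g(1/\delta))$ in the example, with $g$ continuous, strictly increasing and unbounded. Then $\eta^{\rm c}(\varepsilon)\ge\kappa'g^{-1}(\kappa'/\varepsilon)$ for some $\kappa'>0$ and all small $\varepsilon$. In particular, logarithmic regret implies $\eta^{\rm c}(\varepsilon)\ge e^{\kappa''/\varepsilon}$ for some $\kappa''>0$ and all small $\varepsilon$.*
2. *If $\limsup_{\delta\to0}\delta R(\delta)\le r$ in the example, with $r>0$, then $\liminf_{\varepsilon\to0}\varepsilon\eta^{\rm c}(\varepsilon)\ge\kappa^2/r$. Hence asymptotic optimality at the pooled load implies $\varepsilon\eta^{\rm c}(\varepsilon)\to\infty$.*
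3. *Let $0<a\le1$ and $b>0$. Some field has regret $O(\delta^{-a})$ in every pooled family and cost $O(\varepsilon^{-b})$ at slack $\varepsilon$, for each bound on the increments, if and only if $ab\ge1$.*

*Proof.* We may assume $\eta^{\rm c}(\varepsilon)<\infty$. Take $\delta=\kappa/\eta^{\rm c}(\varepsilon)$ in (4.1). This tends to zero with $\varepsilon$, which gives 1 and 2. For 3, apply 1 and Theorem 4.2 with $g(r)=(1+r)^a$. □

REMARK 1. Theorem 4.1 does not cover policies that are retuned to the arrival law, keep memory, or switch service off deliberately. It also does not assert that every network has a costly corner.

**5. Policy Design.** The field (4.2) multiplies each cost coefficient by a factor that vanishes on an empty queue. The linear-cost field of [1] has the same form:

$$\mu_i(x)=c_i\Big(1-\exp\Big(-\frac{x_i}{\theta(1+\sum_{j\ne i}x_j)}\Big)\Big),\qquad\theta>0\text{ fixed}.$$

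There the factor varies on a scale proportional to the backlog, and the regret is not $o(1/\delta)$. Indeed, in the example with $c=(1,2)$, this field uses mode 2 only if $x_2\ge s(x_1+x_2)$, for some $s=s(\theta)>0$. At the pooled load with small $\delta$, mode 2 is needed at least a quarter of the time. By (A.2), $x_1+x_2\le1/(10\delta)$ at most an eighth of the time. Thus $\mathbb EQ_2\ge s/(80\delta)$.

A sublinear cap restores asymptotic optimality under the conditions of Theorem 4.2, at the price given by Corollary 4.3. In the example, that price can be avoided by adding memory.

**5.1. One Bit of Memory.** Take $m=2$ and $c=(1,2)$, and let $h(w)=6\log(1+w)/\log(9/8)$. Keep a bit $b$. Set $b=1$ whenever $x_2=0$, set $b=0$ whenever $x_1=0<x_2$, and otherwise leave it unchanged. Use mode 2 if $b=0$ and either $x_1=0$ or $x_2>h(x_1+x_2)$. Use mode 1 in all other cases.

PROPOSITION 5.1. *In the example, this policy has $R(\delta)=O(\log(1/\delta))$ and $\eta^{\rm c}(\varepsilon)\le4/\varepsilon$.*

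*Proof.* See Appendix C. □

So, at logarithmic regret, one bit reduces the corner cost from exponential to linear in $1/\varepsilon$.

**6. Conclusion.** For linear costs, a single non-idling field can be universally stable and asymptotically optimal in every pooled family. It cannot also keep the backlog of optimal order at every load. In the worst case over networks, regret $g(1/\delta)$ corresponds to cost $g^{-1}(1/\varepsilon)$, up to constants, and an explicit field attains this relation. It remains open whether a bounded amount of memory removes the trade-off in all networks.

**Appendix A. Proof of Theorem 4.1.**

Mode 1 offers service to every queue, so a non-idling field never selects $u=0$ away from the origin. It therefore suffices to treat the stationary policies in the last sentence of the theorem.

Write $Y=Q_2/k$ and $W=Q_1+Y$, so that $\langle c,Q\rangle\ge c_1(W+Y)$. We use $(W,Y)$ as coordinates and let $p(w,y)$ be the probability of mode 2. Running the slots at the points of a rate-4 Poisson process does not change the stationary laws. Arrivals then have rates $\lambda_1,\lambda_2$, and each kind of service has rate 1.

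If a cost is finite, the time averages of the laws of $Q(t)$ are tight. Each limit point is a stationary law whose mean cost is at most $\eta$. We may thus assume that there are stationary laws $\pi^{\rm c}$ and $\pi^{\rm p}$ with finite means at the two loads. Put

$$\rho=1-\varepsilon,\qquad \rho'=1-\delta,\qquad R'=\mathbb E^{\rm p}(W+Y)-\rho'/\delta .$$

We show that for an absolute constant $\kappa_0>0$ it is impossible to have

$$\varepsilon\le\kappa_0,\qquad \delta\le\kappa_0/\mathbb E^{\rm c}W,\qquad R'<\kappa_0/\varepsilon . \tag{A.1}$$

Since $\eta^{\rm c}\ge c_1\mathbb E^{\rm c}W$ and $R\ge c_1(R'-1)$, the theorem follows with $\kappa=\frac12\kappa_0\min\{1,c_1\}$.

Assume (A.1). We will choose a small $\omega\in(0,1)$, then a large integer $N$, and finally a small $\kappa_0$. In this appendix the constants $C$ are absolute and independent of these choices.

*The pooled law.* Let $M(w)=\pi^{\rm p}(W=w)$. Let $\zeta(w)$ be the stationary rate at which services are wasted on an empty queue while $W=w$. Balance between adjacent levels gives

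$$2\rho'M(w-1)=2M(w)-\zeta(w),\qquad w\ge1. \tag{A.2}$$

In particular $M(w)\ge\rho'M(w-1)$, so $W$ stochastically dominates the geometric law $\delta\rho'^{\,w}$. Multiplying (A.2) by $w$ and summing yields

$$R'=\mathbb E^{\rm p}Y+\frac1{2\delta}\sum_{w\ge1}w\zeta(w). \tag{A.3}$$

The same balance at the corner gives $\mathbb E^{\rm c}W\ge\rho/\varepsilon$. Hence $\delta\le2\kappa_0\varepsilon\le\varepsilon$. Set

$$\ell=\lceil60/\varepsilon\rceil,\qquad n=\lceil1/(\delta\ell)\rceil,\qquad h=\lceil\omega\ell\rceil .$$

Then $n\ge1/(122\kappa_0)$. For small $\kappa_0$ we have $n\ge4$, $\delta\ell\le1$, $n\ell\le2/\delta$, $h\le2\omega\ell$ and $\rho^{-6\ell}\le C$.

Since $\mathbb E^{\rm p}W\le2/\delta$, some $w<4/\delta$ has $M(w)\ge\delta/10$. For $5n\le j\le Nn$, the interval $I_j=[(j-4)\ell,(j+4)\ell]$ lies in $[4/\delta,\,2(N+1)/\delta]$. Therefore

$$M(w)\ge M_0:=\tfrac1{10}\,\delta e^{-4(N+1)}\qquad(w\in I_j). \tag{A.4}$$

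Let $z(w)=(1-p(w,w))\,\pi^{\rm p}(w,w)\le\zeta(w)$ be the rate of services wasted on queue 1. Define

$$\beta_j=\pi^{\rm p}(W\in I_j,\ Y\ge h)+\ell\sum_{w\in I_j}z(w).$$

Call $j$ *good* if $5n\le j\le Nn$ and $\beta_j\le\omega M_0\ell$. Each $w$ belongs to at most nine intervals, so (A.3) gives

$$\sum_{j=5n}^{Nn}\beta_j\le9\Big(\frac{R'}h+\frac{\ell\delta^2R'}2\Big)\le\frac{18R'}{\omega\ell}.$$

At most $180e^{4(N+1)}\omega^{-2}\kappa_0n$ indices in this range fail to be good. For small $\kappa_0$ this is at most $n$.

*Comparison of the two loads.* At a good index, the pooled process rarely has $Y\ge h$. The next lemma transfers this information to the corner load.

LEMMA A.1. *Let $j$ be good and $|v-j\ell|\le\ell$. Start the corner process at $(W,Y)=(v,0)$, and let $\sigma$ be the first time that $|W-v|=3\ell$ or $Y=\ell$. If $\omega\le1/1000$, then $\mathbb E\sigma\le C\omega\ell^2$.*

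*Proof.* Let $\mathcal D=\{(w,y):|w-v|<3\ell,\ 1\le y<\ell\}$. On this set define the averaging operator

$$\mathcal PF(w,y)=\tfrac14\big[F(w-1,y)+F(w-1,y-1)+(1-p)F(w+1,y)+(1+p)F(w+1,y+1)\big],$$

where $p=p(w+1,y)$. It depends on the policy but not on the load.

First consider the corner process. It leaves a finite set at time $\sigma$, and $\mathbb E\sigma<\infty$. Put

$$G(w,y)=\mathbb E\int_0^\sigma\mathbb I\{W=w,\ Y\ge y\}\,dt .$$

Before $\sigma$, queue 1 is nonempty because $W\ge4/\delta>\ell>Y$. For $(w,y)\in\mathcal D$, the set $\{W=w,Y\ge y\}$ is therefore left at rate exactly $2+2\rho$. It does not contain the initial state. Comparing expected numbers of exits and entrances gives

$$(2+2\rho)G(w,y)\le\rho G(w-1,y)+\rho G(w-1,y-1)+(1-p)G(w+1,y)+(1+p)G(w+1,y+1).$$

Thus $\hat G=\rho^{-(w-v)/2}G$ satisfies

$$\hat G\le\chi(\rho)\,\mathcal P\hat G\quad\text{on }\mathcal D,\qquad \chi(\rho)=\frac{2\sqrt\rho}{1+\rho}<1. \tag{A.5}$$

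The function $G$ vanishes when $y=\ell$ or $|w-v|=3\ell$. To bound $G(w,0)$, let $\varphi(w')=\sum_{i=0}^{w'-w-1}\rho^{-i}$, an empty sum being zero. The process $W$ increases at rate $2\rho$ and decreases at rate at most 2. Hence the drift of $\varphi(W)$ is nonnegative, and it equals $2\rho$ when $W=w$. Dynkin's formula gives $2\rho\,G(w,0)\le6\ell\rho^{-6\ell}$, so $G(w,0)\le C\ell$.

Next consider the pooled law, and let $G'(w,y)=\pi^{\rm p}(W=w,Y\ge y)$. Its balance equation on $\mathcal D$ is

$$\begin{aligned}(2+2\rho')G'(w,y)-z(w)+z(w+1)={}&\tfrac12\rho'G'(w-1,y)+\tfrac32\rho'G'(w-1,y-1)\\&+(1-p)G'(w+1,y)+(1+p)G'(w+1,y+1).\end{aligned}$$

To remove the $z$ terms, set

$$H(w)=\tfrac12\sum_{i=w+1}^{v+3\ell}\rho'^{\,-(i-w)}z(i),\qquad F(w,y)=G'(w,y)+H(w).$$

Since $2\rho'H(w-1)-2H(w)=z(w)$, the function $F$ satisfies the same equation without the $z$ terms.

Now $F$ is nonnegative and nonincreasing in $y$. Replacing the coefficients $(\frac12,\frac32)$ by $(1,1)$ can therefore only decrease the right side. Also $\chi(\rho')\ge\chi(\rho)$. It follows that $\hat F=\rho'^{\,-(w-v)/2}F$ satisfies

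$$\hat F\ge\chi(\rho)\,\mathcal P\hat F\quad\text{on }\mathcal D. \tag{A.6}$$

By (A.4), $F(w,0)\ge M_0$. So for a suitable $C$, the function $\hat G-(C\ell/M_0)\hat F$ is nonpositive on the boundary of $\mathcal D$. By (A.5) and (A.6), a positive maximum inside $\mathcal D$ would be at most $\chi(\rho)$ times itself. Hence $G\le(C\ell/M_0)F$ throughout $\mathcal D$.

Sum this inequality over $w$ at $y=h$, using $H\le C\sum_{I_j}z$. This gives

$$\mathbb E\int_0^\sigma\mathbb I\{Y\ge h\}\,dt\le\frac{C\ell\beta_j}{M_0}\le C\omega\ell^2. \tag{A.7}$$

It remains to bound the time below $h$. Let $T_0$ be the expected time at $Y=0$ before $\sigma$. The drift of $((h-Y)^+)^2$ is at least 2 for $1\le Y<h$, nonnegative for $Y\ge h$, and at least $1-2h$ at zero. This function starts at its maximum. The expected time with $Y<h$ is therefore at most $2hT_0$.

The drift of $W$ is at least $-2\varepsilon+\mathbb I\{Y=0\}$, so $T_0\le3\ell+2\varepsilon\mathbb E\sigma$. Together with (A.7),

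$$\mathbb E\sigma\le6h\ell+4h\varepsilon\,\mathbb E\sigma+C\omega\ell^2 .$$

Since $4h\varepsilon\le488\omega\le\frac12$, the lemma follows. □

*Motion at the corner load.* Put $V=W-3Y=Q_1-2Y$, and call $\{V\in\{j\ell,j\ell+1\}\}$ *level $j$*. The jumps of $V$ have size at most 2, so no level is skipped. After the first visit to a level, divide the path into *steps*. A step starts at a level $j$ and ends on reaching level $j+1$ (up) or $j-1$ (down).

LEMMA A.2. *There is an absolute constant $q\in(0,1)$ such that the following hold, for sufficiently small $\omega$ and $\kappa_0$ and from every starting state.*

1. *A step goes up with probability at least $q$. Its mean duration, and the mean time to reach a first level, are at most $\ell^2/q$.*
2. *The long-run expected number of down steps per unit time is at most $C/\ell^2$.*
3. *A step from a good level goes up with probability at least $3/4$.*

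*Proof.* Let $S_1$ count arrivals to queue 1 minus flexible services. Let $S_2$ count arrivals to queue 2 minus dedicated services. These are independent walks with drift $-\varepsilon$. For $s<t$,

$$Q_1(t)-Q_1(s)\ge S_1(t)-S_1(s),\qquad Y(t)-Y(s)\le\max_{s\le u\le t}\big(S_2(t)-S_2(u)\big). \tag{A.8}$$

As $\varepsilon\to0$, the processes $S_i(\ell^2t)/\ell$ converge to independent Brownian motions with drift $-60$ and variance 2.

For 1, consider the event that $S_1>-\ell/4$ and $|S_2|<\ell/8$ on $[0,\ell^2]$, and that $S_1(\ell^2)>3\ell$. For small $\varepsilon$ its probability is at least some $q>0$. On this event, (A.8) shows that $V$ stays above $V(0)-3\ell/4$ and ends above $V(0)+2\ell$. This gives the first claim. Repeating the trial gives the bounds on mean times.

For 2, record the successive times at which $S_1$ or $S_2$ has moved by at least $\ell/8$ since the previous record. These form a renewal process with mean gap at least $\ell^2/C$. On an interval without a record, $V$ falls by less than $3\ell/4$. Hence every down step contains a record.

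For 3, observe that until $Y$ hits zero, the increments of $V$ dominate those of $S=S_1-2S_2$. This walk has drift $+\varepsilon$, and $e^{-\varepsilon S/10}$ is a supermartingale. The probability that $S$ ever falls to $-\ell/2$ or below is therefore at most $e^{-3}<1/8$. Outside this event, either the step ends upward first, or the process reaches a state $(v,0)$ with $j\ell-\ell/2<v<(j+1)\ell$.

Restart the clock at that state. Choose an absolute $\tau>0$ such that, with probability at least $15/16$, both walks oscillate by less than $\ell/10$ on $[0,\tau\ell^2]$. On this event, throughout that interval,

$$Y<\ell/10,\qquad W>v-\ell/10,\qquad V>v-3\ell/10 .$$

By Lemma A.1 we can fix $\omega$ so that $\Pr\{\sigma>\tau\ell^2\}\le1/16$. If the oscillations are small and $\sigma\le\tau\ell^2$, then necessarily $W(\sigma)=v+3\ell$. So $V$ passes level $j+1$ without touching level $j-1$. The total failure probability is at most $1/4$. □

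*Counting crossings.* Run the corner process from $\pi^{\rm c}$. Let $U_j$ and $D_j$ be the long-run expected rates of up and down steps from level $j$, taken along a common subsequence of time horizons. Crossings between adjacent levels alternate, so $D_j=U_{j-1}$. Lemma A.2 gives

$$U_j\ge qU_{j-1}\ \text{ for all }j,\qquad U_j\ge3U_{j-1}\ \text{ for good }j. \tag{A.9}$$

With probability at least $1/2$ we have $|V|\le2W\le4\mathbb E^{\rm c}W\le4\kappa_0n\ell$. At such times the current step started at a level with $|j|<n$. By the bound on step durations,

$$\sum_{|j|<n}(U_j+D_j)\ge\frac q{2\ell^2}.$$

Thus $U_i\ge q/(8n\ell^2)$ for some $i\in[-n,n)$.

Among the indices in $(i,Nn]$, at least $(N-6)n$ are good and at most $7n$ are not. Fix $N$ with $3^{N-6}q^7\ge2$. Then (A.9) and part 2 of Lemma A.2 yield

$$\frac C{\ell^2}\ge D_{Nn+1}=U_{Nn}\ge\frac{2^nq}{8n\ell^2}.$$

Since $n\ge1/(122\kappa_0)$, this is false for small $\kappa_0$. Hence (A.1) is impossible. □

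**Appendix B. Proofs of Lemma 3.2 and Theorem 4.2.**

We use the comparison theorem [17, Ch. 14]: if $T,F_1,F_2\ge0$ and the drift of $T$ is at most $-F_1+F_2$, then $\mathbb EF_1\le\mathbb EF_2$ under every stationary law.

Write $\Delta$ for a one-slot increment. Then $\Delta Q=A(t+1)+B(t+1)U+Z$, where the unused service $Z\ge0$ is bounded and $Z_i>0$ only if $Q_i\le C$.

*Proof of Lemma 3.2.* As in Appendix A, it suffices to consider a stationary law with finite mean. Define the workload, its free increment and the lost work by

$$W=\langle\xi,Q\rangle,\qquad X=\langle\xi,A(t+1)+B(t+1)U\rangle,\qquad J=\langle\xi,\alpha_0+BU\rangle+\langle\xi,Z\rangle .$$

Both terms of $J$ are nonnegative, and $\mathbb E\{\Delta W\mid Q\}=\mathbb E\{J\mid Q\}-\delta$. Hence $\mathbb EJ=\delta$.

The action frequencies $\phi$ satisfy $\alpha_\delta+\sum_u\phi_uBu\le0$. Hoffman's bound [18] says that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So $\phi$ is within $O(\delta)$ of the set in Condition 3, and $\mathbb EX^2=\bar v+O(\delta)$. Since $\mathbb E\langle\xi,Z\rangle\le\delta$, also $\mathbb E(\Delta W)^2=\bar v+O(\delta)$.

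The increment of $W^2$ is integrable, so its stationary mean is zero. Therefore

$$\mathbb EW=\frac{\bar v}{2\delta}+\frac{\mathbb E\{WJ\}}\delta+O(1). \tag{B.1}$$

The lemma follows from $\langle c,Q\rangle\ge\gamma W$. □

*Proof of Theorem 4.2, part 1.* We have $\nabla_xf=\mu$ and $\partial_\theta f=-|\mu|^2/2$. Consequently

$$\nabla\Phi=\frac{\mu}{1+g'(\Phi)|\mu|^2/2},\qquad \Phi\le\langle c,x\rangle\le\Phi+\tfrac12\theta|c|^2\le C(1+\Phi). \tag{B.2}$$

The denominator is bounded, and $\Phi$ and $\theta$ are Lipschitz. Over a bounded displacement, both $\mu$ and $g'(\Phi)$ change by $O(1/\theta)$, the latter because $gg''$ is bounded. Thus

$$\Delta\Phi=\langle\nabla\Phi,\Delta Q\rangle+O(1/\theta),\qquad \langle\mu,Z\rangle=O(1/\theta).$$

For $x\ne0$ we have $\theta\le C|x|$, so $\sum_i\mu_i$ is bounded away from zero. By the definition of slack, the chosen action satisfies $\langle\mu,\alpha+BU\rangle\le-\varepsilon\sum_i\mu_i$. Hence, for some $\kappa_1>0$,

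$$\mathbb E\{\Delta\Phi\mid Q=x\}\le-2\kappa_1\varepsilon+C/g(\Phi(x)),\qquad x\ne0 .$$

Put $r_\varepsilon=g^{-1}(C_1/\varepsilon)$, with $C_1\ge g(1)$ large. Outside the finite set $\{\Phi<r_\varepsilon\}$, the drift is at most $-\kappa_1\varepsilon$. This is Foster's criterion.

Because the increments are bounded, an exponential moment of $\Phi(Q(t))$ is bounded uniformly in $t$. So $\eta$ is the mean cost under some stationary law. The test function $((\Phi-r_\varepsilon)^+)^2$ gives $\mathbb E\Phi\le r_\varepsilon+C/\varepsilon$. Finally $1/\varepsilon\le g(r_\varepsilon)\le Cr_\varepsilon$, and (B.2) completes the proof. □

*Proof of Theorem 4.2, part 2.* For small $\delta$ the network has slack of order $\delta$. If $g(r)/r$ does not tend to zero, then $g$ grows linearly and part 1 gives the claim. Assume therefore that $g(r)=o(r)$, so that $g'(r)\to0$.

We first show that the field stays near $\gamma\xi$. Define

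$$D=\Phi-\gamma W+\tfrac12\theta\gamma^2|\xi|^2=\tfrac12\theta|\mu-\gamma\xi|^2+\sum_i(c_i-\gamma\xi_i)(x_i-\theta c_i)^+ . \tag{B.3}$$

The identity is checked coordinate by coordinate, and all terms on the right are nonnegative.

Let $\mathcal K=\{\nu:0\le\nu\le c,\ \nu_i=c_i\text{ for some }i\}$. For large $\Phi$ we have $\mu\in\mathcal K$, since otherwise $\Phi\le g(\Phi)|c|^2/2$. On this compact set, the function

$$\nu\mapsto-\min_u\langle\nu,\alpha_0+Bu\rangle=\sup_{a\in\Lambda}\langle\nu,a-\alpha_0\rangle$$

is continuous and nonnegative. By pooling it vanishes only on the ray through $\xi$, which meets $\mathcal K$ only at $\gamma\xi$.

Choose $d>0$ so small that every $\nu\in\mathcal K$ with $|\nu-\gamma\xi|^2\le4d$ has three properties:

- every minimizer $u$ of $\langle\nu,Bu\rangle$ satisfies $\langle\xi,\alpha_0+Bu\rangle=0$;
- $\nu_i\ge\gamma\xi_i/2$ for all $i$;
- $\nu_i<c_i$ whenever $\gamma\xi_i<c_i$.

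Put $S=D-d\theta$. The first two properties and $x_i\ge\theta\mu_i$ show that, for large $r_0$,

$$J=0\quad\text{if }\Phi\ge r_0\text{ and }S\le d\theta . \tag{B.4}$$

By the third property and (B.3), $S\ge0$ implies $|\mu-\gamma\xi|^2\ge2d$ when $\Phi\ge r_0$. Compactness then gives $\langle\mu,\alpha_0+BU\rangle\le-2\kappa_2$ for some $\kappa_2>0$.

The drift of $W$ is at least $-\delta$. As $\Phi\to\infty$, the quantities $\Delta\theta$, $1/\theta$ and $\nabla\Phi-\mu$ tend to zero. So for large $r_0$ and small $\delta$, the drift of $S$ is at most $-\kappa_2$ on $\{S\ge0,\ \Phi\ge r_0\}$. For large $r_0$, the increments of $S$ on $\{\Phi\ge r_0\}$ are also bounded independently of $g$.

We can therefore choose $s>0$, independent of $g$, such that the functions $T_k=e^{sS}(1+\Phi)^{-k}$, for $k\in\{0,3\}$, satisfy

$$\mathbb E\{\Delta T_k\mid Q\}\le-\tfrac14s\kappa_2T_k+C(1+\Phi)^{-k}.$$

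Here we used that $(1+\Phi)^{-k}$ changes by a factor $1+O(1/\Phi)$ in one slot. The finitely many states with small $\Phi$ are absorbed in $C$. Under any stationary law it follows that

$$\mathbb ET_0\le C,\qquad \mathbb ET_3\le C\,\mathbb E(1+\Phi)^{-3}\le C\,\mathbb E(1+W)^{-3}. \tag{B.5}$$

Next we show that small workloads are rare. Fix $w\ge0$, let $w'=w+\sup|\Delta W|$, and put $\psi(W)=((w'-W)^+)^2$. Then

$$\Delta\psi\ge\psi'(W)\Delta W+(\Delta W)^2\,\mathbb I\{W\le w\},\qquad \mathbb E\{\psi'(W)\Delta W\}\ge-2w'\,\mathbb EJ .$$

Hence $\mathbb E\{(\Delta W)^2;\,W\le w\}\le2w'\delta$. Moreover $(\Delta W)^2\ge X^2-C\langle\xi,Z\rangle$, and $\mathbb E\{X^2\mid Q,U\}$ is bounded away from zero by Conditions 1 and 3. Thus $\Pr\{W\le w\}\le C\delta(1+w)$, and (B.5) gives $\mathbb ET_3\le C\delta$.

By (B.4),

$$\mathbb E\{WJ\}\le C\,\mathbb EJ+C\,\mathbb E\{1+\Phi;\ S>d\theta\}\le C\delta+C\sup_{r\ge0}\big\{(1+r)^4e^{-sd\,g(r)}\big\}\,\mathbb ET_3 .$$

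The supremum is finite if $g(r)/\log r\to\infty$. It is also finite for $g=\theta_0\log(e+r)$ with $\theta_0\ge4/(sd)$. In both cases (B.1) yields $\gamma\mathbb EW=\hat\eta(\delta)+O(1)$.

Finally, (B.2) and (B.3) give $\langle c,Q\rangle\le\gamma W+S+C\theta$. We have $\mathbb ES\le\mathbb ET_0/s\le C$. By Jensen's inequality, $\mathbb E\theta\le g(\mathbb E\Phi)\le g(\eta)$. Therefore

$$\eta\le\hat\eta(\delta)+Cg(\eta).$$

Since $\eta<\infty$ and $g(r)=o(r)$, this implies $\eta\le C/\delta$. Concavity now gives $R(\delta)\le Cg(1/\delta)$. □

**Appendix C. Proof of Proposition 5.1.**

We work in continuous time as in Appendix A, with generator $\mathcal A$, $W=x_1+x_2$ and $Y=x_2$. The origin is reachable from every state. Service is wasted only when $Y=0$, in which case $b=1$.

At the corner load, let $L=W^2$ if $b=0$ and $L=x_1^2+x_2^2$ if $b=1$. The two expressions agree wherever the bit changes. In both cases $\mathcal AL\le-2\varepsilon W+4$. Hence $\mathbb EW\le2/\varepsilon$ and $\eta^{\rm c}\le4/\varepsilon$.

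At the pooled load, take $\delta\le1/6$, so that $\lambda_1\le\frac12$ and $\frac54\le\lambda_2\le\frac32$. Define

$$T=\begin{cases}(1+W)^3(8/9)^Y,&b=0,\\ 2x_1^2+x_1Y,&b=1.\end{cases}$$

Setting the bit to 1 does not increase $T$. Resetting it to 0 increases $T$ by a bounded amount. There are three cases.

- If $b=1$, direct calculation gives $\mathcal AT\le-W/2+C$.
- If $b=0$ and $Y>h(W)$, then $T\le(1+W)^{-3}$, so $\mathcal AT\le C(1+W)^{-3}$.
- If $b=0$, $Y\le h(W)$ and $W$ is large, then mode 1 is used and $\mathcal AT\le T\big(\frac18-\frac19\lambda_2+O(1/W)\big)\le0$.

Consequently

$$\mathcal AT\le-\tfrac14W\,\mathbb I\{b=1\}+C(1+W)^{-3},\qquad \mathcal AW^2\le-4\delta W+4+2W\,\mathbb I\{b=1\}.$$

The function $W^2+8T$ shows that the chain is positive recurrent. Since $W$ dominates the geometric law $\delta(1-\delta)^w$, we have $\mathbb E(1+W)^{-3}\le C\delta$. The two drift inequalities then give

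$$\mathbb E\{W;\,b=1\}\le C\delta,\qquad \mathbb EW\le1/\delta+C .$$

When $b=0$ and $Y>h(W)$, the drift of $Y$ is at most $-\frac12$. The increments of $h(W)$ are $O(1/(1+W))$. Thus

$$\mathcal A\big((Y-h(W))^+\big)^2\le-(Y-h(W))^++C+CW\,\mathbb I\{b=1\}.$$

It follows that $\mathbb EY\le h(\mathbb EW)+C$, and so $R(\delta)=\mathbb EW+\mathbb EY-1/\delta=O(\log(1/\delta))$. □
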